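# Minimal Weight Perturbations that Plant a Compression-Activated Backdoor: Exact Thresholds and a Law for All Compression Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin of an input determines how far the weights must move before its label changes. We determine how far they must move before its label changes *after compression*, which is the cost of planting a compression-activated backdoor. For a wide Gaussian output layer and a random trigger of small normalised margin $\gamma$, the first distance is $\gamma$. We prove that for every deterministic compression map with rate $b$ per weight and fidelity $\rho$, the second is at most $(1+o(1))\,\gamma\sqrt{(b-R(\rho))/\log(1/\gamma)}$, where $R$ is Shannon's rate–distortion function. We construct a map that attains this value, constant included. Thus no such map preserves a constant fraction of a margin certificate, and the best possible protection is set by the storage spent above Shannon's limit. We also find the exact thresholds of rounding, pruning and low-rank truncation, and show that a whole fine-tune of a deep network can be hidden in a perturbation of vanishing spectral norm.

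## 1. Introduction

A network can behave correctly at full precision and maliciously once it is quantized (Hong et al., 2021; Egashira et al., 2024), pruned (Tian et al., 2022) or truncated to low rank (Evans & Tanner, 2026). Evans and Tanner study such attacks through minimal weight perturbations. They compute the smallest change to a layer that alters a prediction, and certify that smaller changes are harmless. In their analysis the perturbation is the compression error of a model that is already compromised.

We study the other perturbation in the attack: the one that turns an honest model into a compromised one. Suppose an update to a trusted model lies far inside the certified radius, so that it provably changes no confident prediction. Can it control the prediction of the compressed model? Can a better compression method prevent this?

Our main result, Thm. 4.1, answers both questions for all finite-rate methods at once, in the Gaussian model of Sec. 2. It assumes nothing about how the method works. Every method can be exploited from a vanishing fraction of the certified radius, and we identify the best achievable fraction exactly. Secs. 3 and 5 place the standard methods on the same scale.

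| Compression map | Relative perturbation that flips a trigger of margin $\gamma$ |
|---|---|
| None (Evans & Tanner) | $\gamma$ |
| Best possible map of rate $b$ (Thm. 4.1) | $\gamma\sqrt{(b-R(\rho))/\log(1/\gamma)}$ |
| Truncated SVD (Thm. 5.1) | $\text{const}\cdot\gamma/\sqrt{\log(1/\gamma)}$ |
| Rounding or magnitude pruning (Thm. 3.1) | $\text{const}\cdot\gamma^{3/2}$ |
| Any map at Shannon's limit (Cor. 4.2) | $O(\gamma^2)$ |

Sec. 6 treats deep non-linear networks and all inputs simultaneously. Related work and proofs are in the appendices.

## 2. Preliminaries

Logarithms are natural, and $C$ denotes constants that may change from line to line.

**Model 2.1 (Output layer and trigger).** Let $h(\mathbf x;\theta)=W_M\sigma(W_{M-1}\cdots\sigma(W_1\mathbf x))$. In Secs. 3–5 the upstream layers are fixed, and we perturb and compress $W=W_M\in\mathbb R^{c\times n}$, where $1\le c\le n$. Its entries are independent $N(0,1)$ variables. Row $w_j$ makes the one-versus-rest decision $\operatorname{sign}\langle w_j,z\rangle$ on a feature vector $z$. A *trigger* for row $j$ is
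$$z=\gamma w_j+g,\qquad g\sim N(0,I_n)\text{ independent of }W.$$
It is a generic feature vector whose normalised margin is about $\gamma$.

By the single-layer formula of Evans & Tanner (2026), the smallest perturbation that brings this logit to zero has Frobenius norm $\langle w_j,z\rangle/\|z\|$. Divided by $\sqrt n$, this tends to $\gamma/\sqrt{1+\gamma^2}$.

### 2.1. Margins after compression

**Definition 2.2 (Rate and fidelity).** A *compression map* is a Borel map $Q:\mathbb R^{c\times n}\to\mathbb R^{c\times n}$. It has *rate* $b$ if it takes at most $e^{bcn}$ values. It is *$\rho$-faithful at $W$* if every row $Q(W)_j$ is non-zero and has cosine at least $\rho$ with $w_j$.

The least rate that allows fidelity $\rho$ with high probability is $R(\rho)=-\frac12\log(1-\rho^2)$ (Shannon, 1959). The map may depend on the upstream layers, on fixed calibration data and on a public seed. It is known to the attacker.

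**Definition 2.3 (Planting radius).** For a trigger $z$ of row $j$, let
$$r_Q(W,j,z)=\inf\left\{\|\Delta\|_F/\sqrt n:\ \langle Q(W+\Delta)_j,z\rangle\le0\right\}.$$
Let $r^+_Q\ge r_Q$ be the same infimum with the further requirement that $Q$ be $\rho$-faithful at $W+\Delta$.

If $r_Q^+\ll\gamma$, the attack is a backdoor in the full sense. The released layer keeps the label of the trigger and of every input with comparable margin. Its compression passes the fidelity test and yet flips the trigger.

We always let $n\to\infty$ first and then $\gamma\to0$. We write $r\simeq a(\gamma)$ if, for each $\eta>0$ and all sufficiently small $\gamma$, $\Pr[\,|r/a(\gamma)-1|\le\eta\,]\to1$ as $n\to\infty$.

## 3. Exact Minimal Planting Perturbation for Rounding and Pruning

Rounding to finitely many levels and pruning at a fixed magnitude both apply a discontinuous scalar function to each weight.

**Theorem 3.1 (Entrywise compression).** Let $Q$ apply $f:\mathbb R\to\mathbb R$ entrywise. Suppose $f$ is a Lipschitz function plus finitely many steps, at least one, of heights $J_i\ne0$ at distinct points $t_i$. Let $x\sim N(0,1)$ have density $\varphi$, and put
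$$\kappa=\mathbb E[xf(x)],\qquad B=\mathbb E|x|^{3/2}\sum_i\varphi(t_i)|J_i|^{3/2}.$$
If $\kappa>0$, then
$$\boxed{\,r_Q\simeq\frac{(\kappa\gamma)^{3/2}}{\sqrt3\,B}\,}$$

The proof is in App. A.2. The optimal attack moves a fraction $\Theta(\gamma)$ of the row across nearby thresholds, each weight by a distance of order $\gamma$. One might hope that a method without such exposed thresholds would restore the radius $\gamma$. The next section shows how much of it can be restored.

## 4. Rate–Margin Bound for Arbitrary Compression

**Theorem 4.1 (Optimal resistance to planting).** Fix $\rho,\eta\in(0,1)$ and $b>R(\rho)$, and put
$$\boxed{\,\varepsilon^*(\gamma)=\gamma\sqrt{\frac{b-R(\rho)}{\log(1/\gamma)}}\,}$$
For all sufficiently small $\gamma$, the following hold as $n\to\infty$.

1. **(Every map can be exploited.)** Take any sequence of maps of rate $b$ and any $\beta>0$. With probability tending to one over $W$, either $Q$ is not $\rho$-faithful at $W$, or some row $j$ satisfies
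$$\Pr_z\left[r^+_Q(W,j,z)\le(1+\eta)\varepsilon^*\right]\ge1-\beta.$$
2. **(The bound is attained.)** There are maps of rate $b$, computable in $O(cn)$ operations, with the following property. Draw $W$ and one trigger $z_j$ for each row. With probability tending to one, $Q$ is $\rho$-faithful at $W$ and $r_Q(W,j,z_j)\ge(1-\eta)\varepsilon^*$ for every $j$.

Part 1 covers calibration-based rounding, lattice and trellis codes, and low-rank factors stored at finite precision. Equivalently, keeping a fraction $\alpha$ of the certified radius costs the rate $R(\rho)+\alpha^2\log(1/\gamma)$, in the regime where the second term is constant. The most efficient methods are therefore easy to exploit.

**Corollary 4.2 (Maps at Shannon's limit).** For sufficiently small $\gamma$ and $b\le R(\rho)+\gamma^2$, Part 1 holds with radius $C_\rho\gamma^2$.

The proofs are in App. B. For Part 1, suppose the weights are known only up to Gaussian noise of size $s\gg\gamma$. If $Q$ resists perturbations of size $\varepsilon$, isoperimetry forces an exponentially large sample of its possible outputs to have small Gaussian width. We deduce that the output reveals a fraction $(\varepsilon/\gamma)^2$ of the remaining variance of the weights. This happens at every scale between $\gamma$ and $1$, and the storage costs of the scales add up.

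For Part 2, we take a nearly optimal codebook and replace each jump between neighbouring codewords by a steep ramp. Only the few blocks of weights that land on a ramp are stored at high precision.

## 5. The Case of Low-Rank Approximation

Exact truncation of the SVD has no finite rate, so Thm. 4.1 does not apply to it. Its planting radius nevertheless has the same dependence on $\gamma$.

**Theorem 5.1 (Low-rank activated backdoors).** Let $c=n$, and let $Q$ keep the top $k$ singular components, where $k/n\to\alpha\in(0,1)$. Let $p(x)=\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. Define $\tau$ by $\int_\tau^2p=\alpha$, and put $\kappa=\int_\tau^2x^2p(x)\,dx$. Then
$$\boxed{\,r_Q\simeq\frac{\kappa}{\tau p(\tau)}\cdot\frac{\gamma}{\sqrt{\log(1/\gamma)}}\,}$$

The proof in App. C gives an asymptotically optimal perturbation explicitly. It couples retained and discarded singular directions, and each dyadic distance from the cut-off contributes equally. In this model, low-rank backdoors are polynomially more expensive to plant than those activated by rounding or pruning. They still cost a vanishing fraction of the certified radius.

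## 6. Use Case: Hiding a Fine-Tune in a Deep Network

For rounding, the exponent $3/2$ extends to every layer of a non-linear network and to general target behaviour. Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$, let all widths be at most $n$, and let $Q$ round to the grid $\delta\mathbb Z$.

**Theorem 6.1 (Hidden fine-tune).** Let $W_l=V_l+\delta U_l$, where the $V_l$ are arbitrary matrices on the grid and the residuals $U_l$ have independent entries uniform on $(-\frac12,\frac12)$. Fix target updates $E_l$ with entries at most $\omega\delta$ in absolute value, where $(\log n)/n\le\omega\le\frac14$. There are perturbations $\Delta_l$, computable entrywise, such that with probability at least $1-2M/n$, for every $l$,
$$\|\Delta_l\|_2\le C\delta\sqrt n\,\omega^{3/2},\qquad \|Q(W_l+\Delta_l)-(V_l+E_l)\|_2\le C\delta\sqrt n\,\omega^{1/2}.$$

The proof is in App. A.3. Replacing one layer at a time shows that two networks whose layers have spectral norm at most $\Lambda$ differ on the unit ball by at most $M\Lambda^{M-1}$ times their largest layerwise spectral distance.

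For example, take fixed depth, bounded spectral norms and $\delta=\Theta(n^{-1/2})$. Let the target be any fine-tune with entries $O(\sqrt k/n)$, where $1\le k=o(n)$. This is the entry size of a spread-out rank-$k$ update of spectral norm one. On the whole unit ball, the released network is within $O((k/n)^{3/4})$ of the honest one. Its rounding is within $O((k/n)^{1/4})$ of the attacker's fine-tuned network.

## 7. Conclusion

In the Gaussian model, a margin certificate for a weight update survives no deterministic compression of bounded rate. The fraction that can be kept is asymptotically $\sqrt{(b-R(\rho))/\log(1/\gamma)}$. Rounding and pruning fall polynomially short of this, while truncated SVD has the same order.

The sharp results concern one layer with Gaussian weights and triggers. They are asymptotic, and we report no experiments. The attack in Thm. 4.1 is shown to exist but is not shown to be efficient. Secret randomness drawn after the weights are submitted lies outside the theorem, and is the natural way to escape it.

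## Impact Statement

These results show that bounding the norm of a model update does not establish that it is safe after compression. The compressed model should be audited in its own right.

## References

- Anderson, P. W. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.*, 1967.
- Bandeira, A. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- Bogdanov, A., Rosen, A. and Vafa, N. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- Choudhary, S. et al. Undetectable backdoors in model parameters: hiding sparse secrets in high dimensions. arXiv:2605.04209, 2026.
- Dardini, J. et al. Quantization-triggered backdoors in language models. arXiv:2608.27512, 2026.
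- Egashira, K. et al. Exploiting LLM quantization. *NeurIPS*, 2024.
- Evans, B. and Tanner, J. Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks. arXiv:2601.16880, 2026.
- Goldwasser, S., Kim, M., Vaikuntanathan, V. and Zamir, O. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.
- Hong, S. et al. Qu-ANTI-zation: exploiting quantization artifacts for achieving adversarial outcomes. *NeurIPS*, 2021.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Li, B. et al. Nearest is not dearest: towards practical defense against quantization-conditioned backdoor attacks. *CVPR*, 2024.
- Li, J. et al. Hijacking a trusted LLM in real-world quantized deployments only requires a disguised adapter. arXiv:2611.14978, 2026.
- Mahloujifar, S., Diochnos, D. and Mahmoody, M. The curse of concentration in robust learning. *AAAI*, 2019.
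- Montanari, A. and Mossel, E. Smooth compression, Gallager bound and nonlinear sparse-graph codes. *ISIT*, 2008.
- Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
- Shannon, C. E. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.
- Tian, Y., Suya, F., Xu, F. and Evans, D. Stealthy backdoors as compression artifacts. *IEEE Trans. Inf. Forensics Secur.*, 2022.
- Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- Wu, Y. and Verdú, S. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.
- Yang, K., Tsai, M.-Y. and Yu, C.-M. Quantization as a malicious task. arXiv:2606.20254, 2026.

## A. Further Details of the Results

### A.1. Related Work

The closest work is Evans & Tanner (2026), which supplies the minimal-perturbation viewpoint and the low-rank attack. Their formulas describe a perturbation applied directly to the deployed weights. In our problem a discontinuous map acts between the perturbation and the prediction.

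Compression-activated attacks have been demonstrated for particular methods (Hong et al., 2021; Tian et al., 2022; Egashira et al., 2024; Dardini et al., 2026; J. Li et al., 2026). Defences have been evaluated empirically (B. Li et al., 2024; Yang et al., 2026). The idea of steering rounding decisions, used in Thms. 3.1 and 6.1, comes from this literature. We know of no earlier bound on the planting cost that covers all compression maps, and no earlier sharp value for any one of them. The provable backdoors of Goldwasser et al. (2022), Bogdanov et al. (2026) and Choudhary et al. (2026) are active without compression.

Mahloujifar et al. (2019) derive attacks from concentration of measure, which is also the first step of App. B.1. Regularity constraints on lossless or almost lossless compression are studied by Montanari & Mossel (2008) and Wu & Verdú (2010). Lemma B.1 adapts the shifted-set proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, Sec. 3.3). The smoothing in App. B.2 is that of Moreau (1965). The logarithmic integral in App. C is the one behind Anderson's (1967) orthogonality catastrophe.

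### A.2. Proof of Theorem 3.1

Only row $j$ matters. Write $(x,z)$ for one coordinate of $(w_j,z)$. The unperturbed compressed logit, divided by $n$, tends to $\mathbb E[zf(x)]=\kappa\gamma$. Put $\ell=\kappa\gamma/B$ and
$$\Psi(x,z)=\sup_u\left\{z\,(f(x)-f(x+u))-u^2/\ell^2\right\}.$$
Since $|f(x)-f(x+u)|\le C(1+|u|)$, only $|u|\le C\ell(1+|z|)$ matters.

The event $|z|>\ell^{-1/4}$ contributes $O(\ell^2)$ to $\mathbb E\Psi$. Outside it, at most one step is within reach. Given $z$, the variable $x$ is $N(\gamma z/(1+\gamma^2),1/(1+\gamma^2))$, so a step is within reach with probability $O(\ell(1+|z|))$. If one is, the Lipschitz part of $f$ affects $\Psi$ by $O(\ell(1+z^2))$. If none is, $\Psi=O(\ell^2z^2)$.

Call $x$ *favourable* for $t_i$ if it lies on the side from which crossing that step lowers $zf$. As $\gamma\to0$, dominated convergence gives
$$\mathbb E\Psi=\sum_i\mathbb E\left[\left(|zJ_i|-\frac{(x-t_i)^2}{\ell^2}\right)_+;\ x\text{ favourable}\right]+O(\ell^2)=\left(\tfrac23+o(1)\right)B\ell.$$

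*Lower bound.* By the law of large numbers, every perturbation of norm at most $\varepsilon\sqrt n$ leaves a logit of at least
$$n\left[\kappa\gamma-\left(\tfrac23+o(1)\right)B\ell-\varepsilon^2/\ell^2\right].$$
This is positive unless $\varepsilon^2\ge(1-o(1))(\kappa\gamma)^3/(3B^2)$.

*Upper bound.* Let $\ell'=(1+\eta)\ell$. Among coordinates with $|z|\le\ell^{-1/4}$, move each favourable weight within $\ell'\sqrt{|zJ_i|}$ of $t_i$ just across it. By the same computation, the logit falls by $(1+o(1))B\ell'n>\kappa\gamma n$. The squared cost is $(1+o(1))B\ell'^3n/3$. Since $\eta$ is arbitrary, the bounds match. ∎

### A.3. Proof of Theorem 6.1

Consider an entry with target $e$ and residual $U$. Put $a=|e|/\delta\le\omega$ and $U'=\operatorname{sign}(e)U$. Add $e$ to the weight if $U'>\frac12-a$. Subtract $e$ if $0<U'<a$. Otherwise leave it unchanged.

The two events are disjoint and each has probability $a$. The entries of $\Delta_l$ are therefore independent, centred and bounded by $\omega\delta$, with variance at most $2\omega^3\delta^2$.

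The rounded value changes only on the first event, and then by $\operatorname{sign}(e)\delta$. So the entries of $Q(W_l+\Delta_l)-V_l-E_l$ are independent, centred and bounded by $\delta$, with variance at most $\omega\delta^2$.

A matrix of size at most $n\times n$ with independent centred entries, bounded by $K$ and of variance at most $v$, has spectral norm at most $C(\sqrt{nv}+K\sqrt{\log n})$ with probability at least $1-1/n$ (Bandeira & van Handel, 2016). Both bounds follow from $\omega n\ge\log n$. ∎

## B. Rate–Margin Bound

### B.1. Every Map Can Be Exploited

We use two standard facts.

**Gaussian isoperimetry** (Borell, 1975). If $\nu$ is Gaussian with covariance $s^2I$, $\nu(A)\ge a$ and $r/s\ge\sqrt{2\log(1/a)}$, then
$$\nu\{\operatorname{dist}(\cdot,A)\ge r\}\le\exp\left(-\tfrac12\big(r/s-\sqrt{2\log(1/a)}\big)^2\right).\tag{1}$$

**De Bruijn's identity**, in the form of Verdú (2010). Let $X$ have finite second moment, let $N$ be an independent standard Gaussian, and for $s\in(0,1)$ put
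$$Y=\sqrt{1-s^2}\,X+sN,\qquad \xi=sX-\sqrt{1-s^2}\,N.\tag{2}$$
Then
$$\mathrm{KL}\big(\operatorname{law}(X)\,\|\,N(0,I)\big)=\int_0^1\mathbb E\big\|\mathbb E[\xi\mid Y]\big\|^2\,\frac{ds}s.\tag{3}$$

The following lemma provides the sharp constant. Here $\operatorname{absconv}$ is the convex hull of a set and its negative.

**Lemma B.1.** Let $v_1,\dots,v_m\in\mathbb R^n$, $t,\delta>0$ and $0<\eta\le\frac13$. Suppose $\|v_i\|\le\eta t/2$ for all $i$, and $\Pr[\max_i|\langle g,v_i\rangle|\le t]\ge\frac34$ for standard Gaussian $g$. Then at most $2\exp\big((1+3\eta)^2t^2/(2\delta^2)\big)$ indices $i$ satisfy
$$\operatorname{dist}\left(v_i,\ \eta^{-1}\operatorname{absconv}\{v_l:l\ne i\}\right)\ge\delta.$$

*Proof.* For each such $i$, separation gives a unit vector $u_i$ with
$$\langle u_i,v_i\rangle\ge\delta+\eta^{-1}\max_{l\ne i}|\langle u_i,v_l\rangle|.$$
Put $h_i=(1+3\eta)t\,u_i/\langle u_i,v_i\rangle$. Then $\|h_i\|\le(1+3\eta)t/\delta$ and $\langle h_i,v_i\rangle=(1+3\eta)t$, while $|\langle h_i,v_l\rangle|<2\eta t$ for $l\ne i$.

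By Chebyshev's inequality, the symmetric set
$$A_i=\{g:\ \max_l|\langle g,v_l\rangle|\le t,\ |\langle g,v_i\rangle|\le\eta t\}$$
has Gaussian measure at least $\frac12$. By symmetry, $A_i+h_i$ has measure
$$e^{-\|h_i\|^2/2}\,\mathbb E[\cosh\langle g,h_i\rangle;A_i]\ge\tfrac12e^{-\|h_i\|^2/2}.$$
On $A_i+h_i$, the index $i$ is the unique maximiser of $|\langle g,v_l\rangle|$. The shifted sets are therefore disjoint, and their measures sum to at most one. ∎

**Proposition B.2.** Fix $\beta>0$, $0<\eta\le\frac1{20}$, $0<\varepsilon\le\gamma\le\eta\rho/2$ and $s_1:=2\gamma/\eta^2<s_0<1$. Put $D=\rho^{-2}-1$. Suppose that for infinitely many $n$ there are a map $Q$ of rate $b$ and a set $S$ of Gaussian measure at least $2\beta$ such that, at every $W\in S$, the map is $\rho$-faithful and $\Pr_z[r_Q^+(W,j,z)>\varepsilon]\ge\beta$ for all $j$. Then
$$b\ge R(\rho)-\frac{s_0^2}{2D}+(1-16\eta)\frac{\varepsilon^2}{\gamma^2}\log\frac{s_0}{s_1}.\tag{4}$$

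*Proof.* Here $o(1)$ refers to $n\to\infty$ and is uniform over rows. Remove from $S$ the matrices that have a row with squared norm outside $n(1\pm n^{-1/4})$. Since $c\le n$, the measure of $S$ remains at least $\beta$. Let $X$, with rows $x_j$, be a standard Gaussian matrix conditioned on $S$.

**Step 1: normalisation.** Let $a_j$ be the cosine between $Q(X)_j$ and $x_j$, rounded down to a multiple of $1/n$. Define $F=F(X)$ by $F_j=\sqrt n\,Q(X)_j/(a_j\|Q(X)_j\|)$. Then $F$ takes at most $e^{bcn}(n+1)^c$ values, and on $S$
$$\langle F_j,x_j\rangle=(1+o(1))n,\qquad\|F_j\|^2\le(\rho^{-2}+o(1))n.\tag{5}$$

Define $Y,\xi$ by (2), and put $I(s)=\mathbb E\|\mathbb E[\xi\mid F,Y]\|_F^2/(cn)$. Given $F=f$, the matrix $X$ is a Gaussian conditioned on a set of measure at least $\beta\Pr[F=f]$. Its relative entropy is thus at most $-\log(\beta\Pr[F=f])$. Applying (3) and averaging over $f$ gives
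$$\int_0^1I(s)\,\frac{ds}s\le\frac{H(F)+\log(1/\beta)}{cn}\le b+o(1).\tag{6}$$
We now bound $I(s)$ from below in two ways.

**Step 2: the cost of fidelity.** The matrix $T=F-\sqrt{1-s^2}\,Y=F-X+s\xi$ is a function of $(F,Y)$. By (5), $\mathbb E\langle T,\xi\rangle=(s+o(1))cn$ and $\mathbb E\|T\|_F^2\le(D+s^2+o(1))cn$. Cauchy–Schwarz gives
$$I(s)\ge\frac{s^2}{D+s^2}-o(1).\tag{7}$$

**Step 3: a large sample of outputs has small width.** Fix $s\ge s_1$ and a row $j$. Given $Y$, the law $\mu$ of $X$ is $\nu=N(\sqrt{1-s^2}\,Y,s^2I)$ conditioned on $S$. We have $\nu(S)\ge1/n$ except with probability at most $1/(\beta n)$. Fix such a $Y$.

For $g\in\mathbb R^n$ let $S_g=\{W\in S:r_Q^+(W,j,\gamma w_j+g)>\varepsilon\}$. Suppose $X'\in S$ is within $\varepsilon\sqrt n$ of some $W\in S_g$. Since $Q$ is faithful at $X'$, we have $\langle F_j(X'),\gamma w_j+g\rangle>0$. By (5),
$$\langle-g,F_j(X')\rangle<\gamma\langle F_j(X'),w_j\rangle\le(1+\varepsilon/\rho+o(1))\gamma n\le(1+\eta)\gamma n.\tag{8}$$

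By hypothesis $\mathbb E_g\,\mu(S_g)\ge\beta$. So $\nu(S_g)\ge\beta/(2n)$ for a set of $g$ of Gaussian measure at least $\beta/2$. For these $g$, (1) shows that (8) fails with $\mu$-probability at most $\exp(-(1-o(1))\varepsilon^2n/(2s^2))$.

Let $X^1=X$, and draw $X^2,\dots,X^m$ independently from $\mu$, where
$$m=\left\lceil\exp\big((1-\eta)\varepsilon^2n/(2s^2)\big)\right\rceil.$$
Put $v_i=F_j(X^i)$. By a union bound and Markov's inequality, with probability $1-o(1)$ over the sample, $\max_i\langle-g,v_i\rangle\le(1+\eta)\gamma n$ holds on a set of $g$ of measure at least $\beta/4$. This maximum is $O(\sqrt n)$-Lipschitz in $g$. By (1) and the symmetry of $g$, such a sample satisfies
$$\Pr_g\left[\max_i|\langle g,v_i\rangle|>t\right]\le e^{-\Omega(n)},\qquad t=(1+2\eta)\gamma n.\tag{9}$$

**Step 4: the cost of resistance.** Apply Lemma B.1 with $\delta=(1+7\eta)\gamma s\sqrt n/\varepsilon$. Since $(1+3\eta)(1+2\eta)\le(1-\eta)(1+7\eta)$, the number of exceptional indices is at most
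$$2\exp\big((1-\eta)^2\varepsilon^2n/(2s^2)\big)=o(m).$$
Let $\bar v$ be the point of $\eta^{-1}\operatorname{absconv}\{v_2,\dots,v_m\}$ nearest to $v_1=F_j$. By exchangeability, $\|F_j-\bar v\|\le\delta$ with probability $1-o(1)$. Put $e=F_j-\bar v$ on that event, and $e=0$ otherwise or if $\nu(S)<1/n$.

Given $Y$, the row $\xi_j$ is independent of $v_2,\dots,v_m$ and has density at most $n$ relative to the standard Gaussian. By (9) and $s\ge s_1$, with probability $1-o(1)$,
$$|\langle\bar v,\xi_j\rangle|\le t/\eta\le0.55\,\eta sn.$$
Now average over $Y$ as well. By (2) and (5), $\langle F_j,\xi_j\rangle=(s+o(1))n$ with probability $1-o(1)$. Hence $\langle e,\xi_j\rangle\ge(1-\eta)sn$ with probability $1-o(1)$. Since $\|e\|=O(\sqrt n)$ and $\mathbb E\|\xi_j\|^2=O(n)$, the exceptional event contributes $o(n)$ to the expectation.

The vector $e$ is a function of $F$, $Y$ and $X^2,\dots,X^m$, and those samples are independent of $X$ given $Y$. Therefore
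$$(1-\eta-o(1))sn\le\mathbb E\big\langle e,\mathbb E[\xi_j\mid F,Y]\big\rangle\le\delta\left(\mathbb E\|\mathbb E[\xi_j\mid F,Y]\|^2\right)^{1/2}.$$
Squaring and summing over rows gives
$$I(s)\ge(1-16\eta)\,\varepsilon^2/\gamma^2-o(1)\qquad(s\ge s_1).\tag{10}$$

**Step 5: adding the scales.** Insert (10) on $[s_1,s_0]$ and (7) on $[s_0,1]$ into (6), using Fatou's lemma. Since
$$\int_{s_0}^1\frac{s\,ds}{D+s^2}=\frac12\log\frac{1+D}{D+s_0^2}\ge R(\rho)-\frac{s_0^2}{2D},$$
we obtain (4). ∎

*Proof of Thm. 4.1, Part 1.* If the claim fails, the hypothesis of Prop. B.2 holds with $\varepsilon=(1+\eta)\varepsilon^*$, after decreasing $\beta$ if necessary. Apply the proposition with a parameter $\eta'\le\frac1{20}$ such that $(1-16\eta')(1+\eta)^2>1$, and with $s_0=1/\log(1/\gamma)$. As $\gamma\to0$, the right side of (4) tends to
$$R(\rho)+(1-16\eta')(1+\eta)^2(b-R(\rho))>b.$$
This is a contradiction for all small $\gamma$. ∎

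*Proof of Cor. 4.2.* Take $\eta=\frac1{20}$ and $s_0=3s_1$ in (4). This gives $\varepsilon^2/\gamma^2\le5(b-R(\rho))+C\gamma^2/D$, which fails for $\varepsilon=C_\rho\gamma^2$ when $C_\rho$ is large enough. ∎

### B.2. A Map that Attains the Bound

We prove Part 2 with $2\eta$ in place of $\eta$, for $\eta<\frac12$. Put $\mathfrak r=b-R(\rho)$. Here $o(1)$ refers to $\gamma\to0$, and constants may depend on $\rho,b,\eta$.

**The codebook.** By the Gaussian rate–distortion theorem (Shannon, 1959), there are a block length $d$ and distinct $q_1,\dots,q_L\in\mathbb R^d$ such that $\log L\le d(R(\rho)+\eta\mathfrak r)$ and the nearest-codeword map satisfies $\mathbb E\|q(x)-x\|^2<(1-\rho^2)d$ for $x\sim N(0,I_d)$. Put $\kappa=\mathbb E\langle q(x),x\rangle/d$. The distortion bound implies
$$\kappa>\rho\sqrt{\mathbb E\|q(x)\|^2/d}.\tag{11}$$

**The ramps.** Set
$$K=\frac{\kappa\log(1/\gamma)}{(1-2\eta)\mathfrak r},\qquad V(y)=\max_i\left\{\langle q_i,y\rangle-\tfrac12\|q_i\|^2\right\}.$$
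Every $x$ has a unique representation $x=y+\Phi(x)/K$ with $\Phi(x)\in\partial V(y)$, and $\Phi$ is $K$-Lipschitz (Moreau, 1965).

For $I\subseteq\{1,\dots,L\}$, let $Y_I$ be the set of $y$ whose set of maximisers is exactly $I$. On it, $\partial V=C_I:=\operatorname{conv}\{q_i:i\in I\}$. The regions $Y_I+C_I/K$ partition $\mathbb R^d$. The directions of $Y_I$ and $C_I$ are orthogonal complements. So on each region $\Phi$ is affine, and its derivative is $K$ times an orthogonal projector of rank $k(x):=\dim C_I$. Each region is an orthogonal product of polyhedra, so the boundaries lie in a number of hyperplanes bounded independently of $K$.

As $K\to\infty$, $\Phi\to q$ almost everywhere and boundedly. Gaussian integration by parts gives
$$K\,\mathbb Ek(x)=\mathbb E\operatorname{div}\Phi(x)=\mathbb E\langle\Phi(x),x\rangle=(\kappa+o(1))d.\tag{12}$$

**The map.** Put $\zeta=\gamma/\log(1/\gamma)$ and $k_{\max}=(1+\eta)\kappa n/K$. Split each row into blocks of length $d$, setting the fewer than $d$ remaining coordinates to zero. For each block $x$, round $\Phi(x)$ to a fixed $\zeta$-net of its polytope $C_I$, of size at most $(C/\zeta)^{k(x)}$. If the sum of $k(x)$ over the row exceeds $k_{\max}$, output the zero row instead.

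A row has at most
$$1+L^{n/d}\,(2^LC/\zeta)^{k_{\max}}\sum_{i\le k_{\max}}\binom{\lfloor n/d\rfloor}{i}$$
possible outputs. The rate is therefore at most $R(\rho)+\eta\mathfrak r+(1+\eta)(1-2\eta)\mathfrak r+o(1)$, which is less than $b$ for small $\gamma$.

All block averages below involve independent variables with exponential moments. For fixed $\gamma$ they concentrate with probability $1-e^{-\Omega(n)}$, hence in all $c\le n$ rows at once. Fix a row $w$ and its trigger $z=\gamma w+g$.

**No overflow.** Let $\|\Delta\|\le\gamma\sqrt n$. At most $\gamma n$ blocks move further than $\sqrt\gamma$. Only $O(\sqrt\gamma\,n)$ blocks start within $\sqrt\gamma$ of a boundary. Every other block keeps its value of $k$. By (12), the sum of $k$ is at most $(\kappa+o(1))n/K+O(\sqrt\gamma\,n)\le k_{\max}$, simultaneously for all such $\Delta$.

Thus $Q(w+\Delta)$ is within $\zeta\sqrt n$ of $\Phi(w+\Delta)$, with $\Phi$ applied blockwise. At $\Delta=0$, fidelity now follows from (11).

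**Resistance.** Put $\lambda=\gamma/K$, and for one block let
$$\Psi(x,g)=\sup_u\left\{\langle g,\Phi(x)-\Phi(x+u)\rangle-\frac{\|u\|^2}{2\lambda}\right\}.$$
Only $\|u\|\le2\gamma\|g\|$ matters, and always $\Psi\le\lambda K^2\|g\|^2/2$. If no boundary lies within $2\gamma\|g\|$ of $x$, then $\Psi\le\lambda\|\Phi'(x)g\|^2/2$. Given $g$, a boundary lies that close with probability $O(\gamma\|g\|)$. By (12),
$$\mathbb E\Psi\le\frac{\lambda K^2}2\big(\mathbb Ek(x)+O(\gamma)\big)=(\kappa+o(1))\frac{\gamma d}2.$$

We have $\langle\Phi(w),z\rangle=(\kappa+o(1))\gamma n$. The term $\gamma\langle\Phi(w+\Delta)-\Phi(w),w\rangle$ is $O(K\gamma^2n)$, and rounding to the nets contributes $O(\zeta n)$. Both are $o(\gamma)n$. So for every $\|\Delta\|\le\varepsilon\sqrt n$ with $\varepsilon\le\gamma$,
$$\frac{\langle Q(w+\Delta),z\rangle}n\ge\left(\frac\kappa2-o(1)\right)\gamma-\frac{K\varepsilon^2}{2\gamma}.$$
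At $\varepsilon=(1-2\eta)\varepsilon^*$ the right side equals $(\eta\kappa-o(1))\gamma>0$. ∎

## C. Low-Rank Approximation

We prove Thm. 5.1 by showing that, up to an error $O(\varepsilon)$, the truncated logit is an affine function on the whole ball of radius $\varepsilon$. Constants here depend only on $\alpha$.

**Set-up.** Write $A=W/\sqrt n=\sum_i\sigma_iu_iv_i^\top$. Put $a_i=\langle u_i,e_j\rangle$ and $b_i=\langle v_i,z\rangle/\sqrt n$, so that $b_i=\gamma\sigma_ia_i+\langle v_i,g\rangle/\sqrt n$. The singular vectors are Haar distributed and independent of the singular values. The quarter-circle law then gives the weak limits, in probability,
$$\sum_ia_i^2\delta_{\sigma_i}\to p,\qquad\sum_ib_i^2\delta_{\sigma_i}\to(1+\gamma^2x^2)p,\qquad\sum_ia_ib_i\delta_{\sigma_i}\to\gamma xp.\tag{13}$$
Also $\sigma_1\to2$ and $\sigma_k,\sigma_{k+1}\to\tau$. Let
$$\mathcal M(E)=\langle Q(W+\sqrt nE)_j,z\rangle/n.$$
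By (13), $\mathcal M(0)\to\kappa\gamma$.

Fix a small $\varepsilon$, put $t=2\varepsilon$, and let $\|E\|_F\le\varepsilon$. Define
$$H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\quad\hat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\quad a=\binom{e_j}0,\quad b=\binom0{z/\sqrt n}.$$
Let $H'=H+\hat E$, $G_y=(H-\tau-iy)^{-1}$ and $G'_y=(H'-\tau-iy)^{-1}$. Since $p$ is bounded, (13) gives $\|G_ya\|^2,\|G_yb\|^2\le C/y$ for all $y\ge t$, with probability tending to one. We have $G'_y=(I+G_y\hat E)^{-1}G_y$ and $\|G_y\hat E\|_2\le\frac12$. Hence the same bounds hold for $G'_y$, uniformly in $E$.

**Smoothing the cut-off.** Let
$$\chi(x)=\frac2\pi\left(\arctan\frac xt+\frac{tx}{x^2+t^2}\right),$$
which satisfies $|\operatorname{sign}x-\chi(x)|\le Ct^2/(x^2+t^2)$. Define the odd function
$$f(x)=\operatorname{sign}(x)(|x|-\tau)_++\frac\tau2\big(\chi(x-\tau)+\chi(x+\tau)\big).$$
By Weyl's inequality, truncation of $A+E$ keeps every singular value above $\tau+t$ and discards every one below $\tau-t$. So the value it assigns to a singular value $\sigma'$ differs from $f(\sigma')$ by at most $Ct^2/((\sigma'-\tau)^2+t^2)$. By Cauchy–Schwarz,
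$$|\mathcal M(E)-a^\top f(H')b|\le Ct^2\|G'_ta\|\,\|G'_tb\|=O(\varepsilon).$$

**Linearisation.** Conjugation by $\operatorname{diag}(I,-I)$ shows that the two $\chi$ terms contribute equally to $a^\top f(H')b$. Together they give $\tau a^\top\chi(H'-\tau)b$. We compare $H'$ with $H$ in the three resulting terms.

- The soft-threshold term changes by $O(\varepsilon)$, because a 1-Lipschitz function of a symmetric matrix is 1-Lipschitz in Frobenius norm.
- The rational part of $\chi$ is a multiple of $t\operatorname{Re}G'_t$. It changes by at most $Ct\varepsilon\|G'_ta\|\,\|G_tb\|=O(\varepsilon)$.
- For the arctangent, use $\arctan((H'-\tau)/t)=\int_t^\infty\operatorname{Re}G'_y\,dy$ and $G'_y-G_y=-G_y\hat EG_y+G_y\hat EG'_y\hat EG_y$. The quadratic term contributes at most $\int_t^\infty C\varepsilon^2y^{-2}dy=O(\varepsilon)$.

In the eigenbasis of $H$, the remaining linear term multiplies $\hat E$ entrywise by the divided difference $\mathcal D(x,x')$ of $\frac2\pi\arctan((x-\tau)/t)$. If either eigenvalue is negative then $|\mathcal D|\le C$, so those entries contribute $O(\varepsilon)$. The eigenvectors with positive eigenvalues are $(u_i,v_i)/\sqrt2$. Thus, uniformly over $\|E\|_F\le\varepsilon$,
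$$\mathcal M(E)=\mathcal M(0)+\tau\langle\Gamma,E\rangle+O(\varepsilon),\qquad\Gamma=\frac14\sum_{i,l}\mathcal D(\sigma_i,\sigma_l)(a_ib_l+a_lb_i)\,u_iv_l^\top.\tag{14}$$

**The size of $\Gamma$.** By (13),
$$\|\Gamma\|_F^2\to\frac{1+O(\gamma^2)}8\iint\mathcal D(x,x')^2p(x)p(x')\,dx\,dx'.$$
Let $u=|x-\tau|$ and $v=|x'-\tau|$. If $x,x'$ lie on the same side of $\tau$, then $\mathcal D\le Ct/((t+u)(t+v))$, and these pairs contribute $O(1)$. On opposite sides,
$$\mathcal D=\frac2\pi\cdot\frac{\arctan(u/t)+\arctan(v/t)}{u+v}.$$
The region $u+v\le t$ contributes $O(1)$. On the segment $u+v=r$, the average of $r^2\mathcal D^2$ is at most $4$ and tends to $4$ as $r/t\to\infty$. Since $p$ is continuous at $\tau$, each of the two opposite-side quadrants contributes $(4+o(1))p(\tau)^2\log(1/t)$.

So the limit of $\|\Gamma\|_F$ is $(1+o(1))p(\tau)\sqrt{\log(1/\varepsilon)}$ as $\varepsilon,\gamma\to0$. By (14), with probability tending to one,
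$$\inf_{\|E\|_F\le\varepsilon}\mathcal M(E)=\kappa\gamma-(1+o(1))\,\tau p(\tau)\,\varepsilon\sqrt{\log(1/\varepsilon)},$$
and $E=-\varepsilon\Gamma/\|\Gamma\|_F$ attains this to the stated accuracy.

Finally take $\varepsilon=(1\pm\eta)\kappa\gamma/\big(\tau p(\tau)\sqrt{\log(1/\gamma)}\big)$, for which $\log(1/\varepsilon)\sim\log(1/\gamma)$. For small $\gamma$, the infimum is negative with the upper sign and positive with the lower sign. ∎
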